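\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bl{\bm{l}}
\def\vphi{\varphi}
\def\eps{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}

\title{The Exact Threshold for Unbiased Multi-index Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that approximating a random field $X$ with $n$ degrees of freedom leaves an error of order $n^{-s}$. If $s>1/2$, randomized multilevel methods estimate $\E[\vphi(X)]$ without bias, with finite variance and at finite expected cost. We determine how far this condition can be relaxed, using a multi-index method in which every local refinement of $X$ has its own index. For functionals with $k$ derivatives, such estimators exist if and only if $\min(k,4)\,s>1/2$. The threshold for smooth functionals is therefore $s=1/8$. When $X$ is a known Gaussian series and $\vphi$ is available only through a solver, the condition becomes $\min(k,8)\,s>1/2$ and the threshold is $1/16$. At and below the thresholds we find the optimal complexity exponent. Cost is measured by the number of coefficients read or passed to the solver, and the lower bounds cover all adaptive randomized algorithms. For smooth functionals the obstruction comes from the Forrelation problem of quantum query complexity. The hypotheses are checked for an elliptic equation with a random coefficient and for a smoothing problem.
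\end{abstract}

\noindent\textbf{Key words.} Monte Carlo, Multi-index discretization, Unbiasedness, Information-based complexity, Forrelation.

\section{Introduction}

Since the work of Heinrich \cite{Hei} and Giles \cite{Gil}, multilevel Monte Carlo (MLMC) has become a standard way to integrate against laws that can be sampled only after discretization. McLeish \cite{McL} and Rhee and Glynn \cite{RG} showed that choosing the finest level at random removes the bias altogether. Haji-Ali, Nobile and Tempone \cite{HNT} replaced the level by a vector of discretization parameters. Crisan, Del Moral, Houssineau and Jasra \cite{CDHJ} combined the two ideas in the estimator
\begin{equation}\label{eq:source}
\sum_{\bm\alpha\le\bm N}\frac{\Delta S_{\bm\alpha}}{\P(\bm N\ge\bm\alpha)},
\end{equation}
where $S_{\bm\alpha}$ is the quantity of interest computed at the multi-index $\bm\alpha$, $\Delta$ is the mixed difference and $\bm N$ is a random multi-index. Each construction comes with sufficient conditions on the decay of its increments. These do not say when the bias can be removed, by any method, with finite variance and finite expected cost. Nor do they say how much the use of many indices can add to the use of one.

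We answer both questions for functionals of a random field
\[
X=\sum_{l\ge0}\sum_{i=1}^{2^l}X_{l,i}\,\psi_{l,i},
\]
where the $\psi_{l,i}$ are localized functions of unit height, such as hat functions or wavelets, and $X_{l,i}$ is of order $2^{-sl}$. A field with H\"older exponent $t$ in $d$ dimensions has $s=t/d$. The aim is to compute $\E[\vphi(X)]$.

Truncation at level $L$ keeps about $2^L$ coefficients and leaves an error of order $2^{-sL}$. The estimators of \cite{RG} therefore apply when $s>1/2$. For smaller $s$, MLMC reaches a root mean square error (RMSE) of $\epsilon$ at a cost of about $\epsilon^{-1/s}$. Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR} proved that MLMC is essentially optimal for Lipschitz functionals of Gaussian fields. Solutions of differential equations, however, often depend smoothly on their input even when that input is very rough.

The smoothing problem of \cite{CDHJ} shows how small $s$ can be. Its signal solves a heat equation driven by space-time white noise on an interval. A parabolic mesh of width $h$ has about $h^{-3}$ cells, and the signal fluctuates by about $h^{1/2}$ on each. This corresponds to $s=1/6$.

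\subsection{Contribution and Structure}

We give every coefficient $X_{l,i}$ its own binary index. The first $L$ levels are kept in full and the later ones are sampled sparsely. Mixed differences of $\vphi$ in these sparse directions then correct the truncation error. For smooth $\vphi$ this raises the order of approximation from $s$ to $\min(4s,s+1/2)$, with no assumed rate for the mixed differences. Our main result, Theorem~\ref{thm:main}, shows that the factor four is exactly what can be gained. For smooth functionals it gives the following conditions for unbiased estimation with finite variance and finite expected cost.
\begin{center}
\begin{tabular}{lcc}
Input & Randomized MLMC & Necessary and sufficient\\\hline
arbitrary law & $s>1/2$ & $s>1/8$\\
known Gaussian series & $s>1/4$ & $s>1/16$
\end{tabular}
\end{center}
When the last condition fails, the optimal costs are $\epsilon^{-1/(4s)+o(1)}$ and $\epsilon^{-1/(8s)+o(1)}$ respectively. The theorem also treats every finite order of smoothness, starting from the Lipschitz case. The hard functionals in the smooth case are polynomials, so analyticity would not lower the thresholds.

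Earlier improvements on MLMC rely on further structure. Examples are the semigroup property in the random grids of Alfonsi and Bally \cite{AB}, a product error bound for certain semilinear equations in \cite{HHP}, and weighted spaces of mixed smoothness in infinite-dimensional integration \cite{KSWW}. We take from \cite{KSWW} the rule that an evaluation is charged according to its number of active variables. Correcting a first approximation by unbiased estimates of Taylor terms is a known device in statistics \cite{RLTV} and simulation \cite{BCG}. The rate $s+1/2$ for linear functionals is Bakhvalov's \cite{Bak}.

Two tools come from query complexity. Aaronson and Ambainis \cite{AA} proved that the Forrelation form in $n$ variables needs about $\sqrt n$ classical queries. Lemma~\ref{lem:hard}(a) follows their Gaussian and martingale approach, in a quantitative form suited to expected cost. They also stated that a bounded $m$-linear form can be estimated from $O(n^{1-1/m})$ queries. That proof had a gap \cite{AABCD}, and Bravyi, Gosset, Grier and Schaeffer \cite{BGGS} established the bound for amplitudes of quantum circuits by sequential importance sampling. Lemmas~\ref{lem:fixed} and~\ref{lem:adaptive} are estimates of this kind for blocks of unequal size. We prove them in full but claim no priority for them. To our knowledge, the thresholds and the complexity exponents beyond the Lipschitz case are new.

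Section~\ref{sec:prelim} sets out the computational problems and the sampling lemmas. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} gives two applications, and Section~\ref{sec:sum} concludes.

\section{Notation and Preliminary Results}\label{sec:prelim}

For $u\in\R^n$ let $|u|_\infty=\max_i|u_i|$ and $|u|_2=(n^{-1}\sum_iu_i^2)^{1/2}$. Products and functions of vectors are taken coordinatewise, and $e_i$ is the $i$th unit vector. The letter $\eps$ denotes a vector of independent uniform signs, and $\|\cdot\|_p$ is the norm of $L^p(\P)$.

Let $\Lambda=\{(l,i):l\ge0,\ 1\le i\le2^l\}$. We identify a field with its coefficients $v\in\R^\Lambda$. The block $v_l\in\R^{2^l}$ is also regarded as an element of $\R^\Lambda$ that vanishes on the other levels. Put $v_{\le L}=\sum_{l\le L}v_l$ and
\[
\|v\|=\sum_l|v_l|_\infty,\qquad \|v\|_*=\sum_l|v_l|_2,\qquad E=\{v:\|v\|<\infty\}.
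\]
For the usual localized bases, these norms control the supremum norm and the $L^2$ norm of the field.

Fix $s>0$, an integer $k\ge1$ and a constant $A>0$, and let $M(R)=Ae^{AR}$. The class $\mathcal F_k$ consists of the $k-1$ times Fr\'echet differentiable functions $\vphi:E\to\R$ with the following bounds on every ball $\|z\|\le R$: the norms of $\vphi,D\vphi,\dots,D^{k-1}\vphi$ and the Lipschitz constant of $D^{k-1}\vphi$ are at most $M(R)$. The subclass $\mathcal T_k$ of \emph{tame} functionals is defined by the further condition
\begin{equation}\label{eq:tame}
|D^j\vphi(z)[v^1,\dots,v^j]|\le M(\|z\|)\,\|v^1\|_*\|v^2\|\cdots\|v^j\|,\qquad 1\le j\le k-1 .
\end{equation}
For $j=1$ this is a square integrability condition on the gradient. Both classes decrease with $k$.

We consider three problems. In each, algorithms may be randomized and adaptive, compute with real numbers, and must stop almost surely on every instance.
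\begin{enumerate}
\item[(I)] \emph{Known functional.} The functional $\vphi\in\mathcal F_k$ is known, and computing with it is free. The law of $X$ is unknown, except that $|X_l|_\infty\le2^{-sl}$ for all $l$. The algorithm has independent copies of $X$ and pays one unit for each coefficient it reads.
\item[(II)] \emph{Black-box solver.} The input is as in (I), but $\vphi\in\mathcal T_k$ is unknown too. The algorithm may obtain $\vphi(v)$ for any finitely supported $v$, at cost $1+|\supp v|$.
\item[(III)] \emph{Gaussian input.} The functional is as in (II). The $X_{l,i}$ are known to be independent with law $\mathcal N(0,2^{-2sl})$.
\end{enumerate}
No independence between coefficients is assumed in (I) or (II). Problem (I) measures the information needed about the input. Problems (II) and (III) model a solver whose work is proportional to its number of degrees of freedom. Constants $C,c>0$ may depend on $s,k,A$ and may change from line to line.

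We first estimate multilinear forms from a few coordinates of their arguments. Fix integers $1\le q\le\min(n_1,\dots,n_m)$ and vectors $x^j\in[-1,1]^{n_j}$, and write
\begin{equation}\label{eq:theta}
\theta^2=\frac{n_1\cdots n_{m-1}}{q^m}.
\end{equation}
The size of the last block does not appear in $\theta$. Call a multilinear form $T$ tame if $|T(u^1,\dots,u^p)|\le|u^j|_2\prod_{j'\ne j}|u^{j'}|_\infty$ for every $j$. If one slot of such a form has dimension $n$ and the other arguments have entries in $[-1,1]$, duality gives
\begin{equation}\label{eq:dual}
\sum_{i=1}^nT(\dots,e_i,\dots)^2\le1/n .
\end{equation}

\begin{lemma}\label{lem:fixed}
Let the $\eta^j_i$ be Bernoulli variables with mean $q/n_j$ and the $\eps^j_i$ uniform signs, all independent.
\begin{enumerate}
\item[(a)] Let $T$ be a tame form on $\prod_j\R^{n_j}$ and $\xi^j=(n_j/q)\,\eta^jx^j$. Then $T(\xi^1,\dots,\xi^m)$ has mean $T(x^1,\dots,x^m)$ and variance at most $C_m\theta^2$.
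\item[(b)] Let $T$ be a tame form on $\prod_j(\R^{n_j}\times\R^{n_j})$, symmetric within each pair, and $\zeta^j=(n_j/q)^{1/2}\eta^j\eps^jx^j$. Then $T(\zeta^1,\zeta^1,\dots,\zeta^m,\zeta^m)$ has mean
\[
\sum_{i_1,\dots,i_m}(x^1_{i_1}\cdots x^m_{i_m})^2\,T(e_{i_1},e_{i_1},\dots,e_{i_m},e_{i_m})\in[-1,1]
\]
and variance at most $C_m\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formulas for the means follow from independence. In (b) the mean is unchanged when $\zeta^j$ is replaced by $\eps^jx^j$, so it lies in $[-1,1]$.

(a) Consider one block and omit its index. A linear form $B$ satisfies
\[
\var B(\xi)\le\frac nq\sum_iB(e_i)^2=\frac nq\,\E B(\eps)^2 .
\]
Hence $\E B(\xi)^2\le(2n/q)\,\E B(y)^2$, where $y$ equals $x$ or $\eps$ with equal probabilities.

Reveal $\xi^1,\dots,\xi^m$ in order. The $j$th martingale increment has second moment at most
\[
\frac{n_j}q\sum_i\E\,T(\xi^1,\dots,\xi^{j-1},e_i,x^{j+1},\dots,x^m)^2 .
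\]
Replace the earlier $\xi^{j'}$ by independent $y^{j'}$, one at a time, and apply \eqref{eq:dual}. The result is at most $q^{-1}\prod_{j'<j}(2n_{j'}/q)\le2^m\theta^2$. Summing over $j$ proves (a).

(b) Let $B$ be a symmetric bilinear form. The terms of $B(\zeta,\zeta)=\sum_iB_{ii}\zeta_i^2+2\sum_{i<i'}B_{ii'}\zeta_i\zeta_{i'}$ are uncorrelated, so
\[
\var B(\zeta,\zeta)\le\frac{2n}q\sum_{i,i'}B_{ii'}^2=\frac{2n}q\sum_i\E B(\eps,e_i)^2=\frac{2n}q\,\E B(\eps,\eps')^2,
\]
where $\eps'$ is an independent copy of $\eps$. Also $(\E B(\zeta,\zeta))^2\le\E B(\eps x,\eps x)^2$. Therefore $\E B(\zeta,\zeta)^2\le(3n/q)\,\E B(y,y')^2$, where $(y,y')$ equals $(\eps x,\eps x)$ with probability $1/3$ and $(\eps,\eps')$ otherwise.

Now use the martingale decomposition again. In the $j$th increment, average the later pairs using $(\eps x,\eps x)$ and apply Jensen's inequality. Replace the earlier pairs by $(y,y')$. By \eqref{eq:dual}, the second moment is at most $2q^{-1}\prod_{j'<j}(3n_{j'}/q)$, which proves (b).
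\end{proof}

\begin{remark}
Part (a) is an instance of \eqref{eq:source} with one binary index per coordinate. Let $S_{\bm\alpha}=T(\alpha^1x^1,\dots,\alpha^mx^m)$ and $\bm N=(\eta^j_i)$. The non-zero increments $\Delta S_{\bm\alpha}$ are the monomials of $T(x^1,\dots,x^m)$, and \eqref{eq:source} equals $T(\xi^1,\dots,\xi^m)$. The random box can contain about $q^m$ non-zero increments while involving only about $mq$ coefficients. This sharing is the source of the gain.
\end{remark}

If the form is not tame, a few coordinates may carry most of its value, and which ones they are may depend on the other arguments. A pilot estimate locates them.

\begin{lemma}\label{lem:adaptive}
Let $T$ be a known form on $\prod_j\R^{n_j}$ with $|T(u^1,\dots,u^m)|\le\prod_j|u^j|_\infty$. There is an unbiased estimator of $T(x^1,\dots,x^m)$ that reads at most $(2^m-1)q$ coordinates and has variance at most $C_m\theta^2$.
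\end{lemma}

\begin{proof}
We allow $T$ to take values in a Euclidean space $H$ with norm $|\cdot|$. For the analysis only, put $y^j=x^j+(2n_j/q)^{1/2}\eps^j$ with independent signs. Every linear map $B$ then satisfies
\begin{equation}\label{eq:y}
\E|By^j|^2=|Bx^j|^2+\frac{2n_j}q\sum_i|Be_i|^2 .
\end{equation}
Define
\[
a_j(T)=\sum_i\big(\E|T(y^1,\dots,y^{j-1},e_i,x^{j+1},\dots,x^m)|^2\big)^{1/2}.
\]
By induction on $m$, we construct for every multilinear $T$ an unbiased estimator $\hat T$ that makes at most $(2^m-1)q$ reads and satisfies
\begin{equation}\label{eq:ind}
\E|\hat T-T(x^1,\dots,x^m)|^2\le\frac{8^m}q\sum_ja_j(T)^2 .
\end{equation}
For $m=0$ the value is known. For $m\ge1$ there are three steps, each using fresh randomness.
\begin{enumerate}
\item Apply the inductive estimator to the $H^{n_1}$-valued form $T^\sharp=(T(e_i,\cdot,\dots,\cdot))_i$ in the blocks $2,\dots,m$. Let $\hat w_i$ be the norm of the $i$th component of the result. It estimates $w_i=|T(e_i,x^2,\dots,x^m)|$.
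\item Let $p$ minimize $\sum_i\hat w_i^2/p_i$ among probability vectors with all $p_i\ge1/(2n_1)$, taking $p$ uniform if $\hat w=0$. Draw $I_1,\dots,I_q$ independently from $p$ and put $\xi=q^{-1}\sum_tx^1_{I_t}e_{I_t}/p_{I_t}$.
\item Return the inductive estimator for the form $T(\xi,\cdot,\dots,\cdot)$.
\end{enumerate}
The result is unbiased and makes at most $2(2^{m-1}-1)q+q$ reads. Its variance is the sum of the contributions of steps 2 and 3.

Step 2 contributes at most $q^{-1}\E\sum_iw_i^2/p_i$. Let $d=\sum_i(\hat w_i-w_i)^2$. Compare $p$ with $p_i^*=1/(2n_1)+w_i/(2\sum_{i'}w_{i'})$, again taken uniform if $w=0$:
\begin{align*}
\sum_i\frac{w_i^2}{p_i}&\le2\sum_i\frac{\hat w_i^2}{p_i}+4n_1d\le2\sum_i\frac{\hat w_i^2}{p_i^*}+4n_1d\\
&\le4\sum_i\frac{w_i^2}{p_i^*}+12n_1d\le8a_1(T)^2+12n_1d .
\end{align*}
By induction, $\E d\le8^{m-1}q^{-1}\sum_{j\ge2}a_j(T^\sharp)^2$. By \eqref{eq:y}, $(2n_1/q)\,a_j(T^\sharp)^2\le a_j(T)^2$. Step 2 therefore contributes at most
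\[
\frac8q\,a_1(T)^2+\frac{6\cdot8^{m-1}}q\sum_{j\ge2}a_j(T)^2 .
\]

Since $p_i\ge1/(2n_1)$, equation \eqref{eq:y} gives $\E|B\xi|^2\le\E|By^1|^2$ for every fixed linear $B$. Minkowski's inequality then yields $\E\,a_j(T(\xi,\cdot))^2\le a_j(T)^2$ for $j\ge2$. So step 3 contributes at most $8^{m-1}q^{-1}\sum_{j\ge2}a_j(T)^2$, and \eqref{eq:ind} follows.

Finally let $T$ be real-valued and bounded as in the statement. A polynomial $f$ of degree at most $j-1$ in independent signs satisfies Bonami's inequality $\|f\|_4\le3^{(j-1)/2}\|f\|_2$ \cite[Chapter~9]{OD}. By H\"older's inequality, $\|f\|_2\le3^{j-1}\|f\|_1$. Hence
\[
a_j(T)\le3^{j-1}\,\E\sum_i|T(y^1,\dots,y^{j-1},e_i,x^{j+1},\dots,x^m)|\le3^{j-1}\,\E\prod_{j'<j}|y^{j'}|_\infty .
\]
As $|y^{j'}|_\infty\le3(n_{j'}/q)^{1/2}$, the lemma follows from \eqref{eq:ind}.
\end{proof}

We will apply these lemmas with $q=2^L$ to blocks at levels $\bl=(l_1,\dots,l_m)$, placing the highest level last. With $|\bl|=\sum_jl_j$, the quantity \eqref{eq:theta} becomes
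\[
\theta_{\bl}^2=2^{|\bl|-\max_jl_j-mL}.
\]
A term is worth estimating if $\theta_{\bl}\le1$ and will be dropped otherwise. The next lemma bounds the error in both cases and explains the number four.

\begin{lemma}\label{lem:four}
If $a>0$ and $l_1,\dots,l_m\ge L\ge1$, then
\[
2^{-a|\bl|}\min(1,\theta_{\bl})\le2^{-L\min(4a,\,a+1/2)}.
\]
\end{lemma}

\begin{proof}
For $m=1$ we have $\theta_{\bl}=2^{-L/2}$ and the claim is clear. For $m\ge2$ let $t=|\bl|/(mL)\ge1$. Since $\max_jl_j\ge tL$, the left side is at most $2^{-Lf(t)}$, where
\[
f(t)=amt+\tfrac12\max\{0,\ m-(m-1)t\}.
\]
This function is affine on $[1,m/(m-1)]$ and increasing afterwards. Its values at the two endpoints are $am+1/2\ge a+1/2$ and $am^2/(m-1)\ge4a$.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}

Define
\[
\rho=\begin{cases}\min(k,4)\,s&\text{in problems (I) and (II)},\\ \min(k,8)\,s&\text{in problem (III)}.\end{cases}
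\]

\begin{theorem}\label{thm:main}
The following holds in each of the three problems.
\begin{enumerate}
\item[(a)] If $\rho>1/2$, there is an unbiased estimator of $\E[\vphi(X)]$ whose variance and expected cost are bounded uniformly over all instances. In particular, RMSE $\epsilon$ is attained at expected cost $O(\epsilon^{-2})$.
\item[(b)] If $\rho\le1/2$, no algorithm is unbiased, with finite variance and finite expected cost, on every instance.
\item[(c)] If $\rho\le1/2$, the least worst-case expected cost of attaining RMSE $\epsilon$ on every instance is $\epsilon^{-1/\rho+o(1)}$.
\end{enumerate}
In problem (I), the upper bounds hold for every $\vphi\in\mathcal F_k$ and the lower bounds hold for one fixed $\vphi\in\mathcal T_k$.
\end{theorem}

\begin{remark}
Part (b) includes the critical value and does not require the variance or cost to be bounded uniformly. For comparison with whole-level refinement, note that the single-term estimator of \cite{RG} needs $\sum_l2^{l/2}\|\vphi(X_{\le l})-\vphi(X_{\le l-1})\|_2<\infty$. For $\vphi(v)=\sum_{l,i}2^{-l}v_{l,i}$ and $X_{l,i}=2^{-sl}$, this forces $s>1/2$. For $\vphi(v)=\sum_l|v_l|_2^2$ and Gaussian input, it forces $s>1/4$.
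\end{remark}

\subsection{Mean square error of the sparse approximations}

\begin{proposition}\label{prop:rate}
Let $r=\min(\rho,s+1/2)$. In each problem and for every $L\ge1$, one can compute from a single copy of $X$, at expected cost at most $CL^32^L$, a random variable $Y_L$ such that
\[
\|Y_L-\vphi(X)\|_2\le CL^42^{-rL}.
\]
\end{proposition}

\begin{proof}
\emph{Problem (I).} We may assume $k\le4$ and condition on $X=x$. Read $z=x_{\le L}$, and put $h=\sum_{L<l\le4L}x_l$. Then $\|h\|\le C2^{-sL}$ and $|\vphi(x)-\vphi(z+h)|\le C2^{-4sL}$. Taylor's formula gives
\[
\Big|\vphi(x)-\vphi(z)-\sum_{m=1}^{k-1}\frac1{m!}\sum_{\bl\in\{L+1,\dots,4L\}^m}T_{\bl}\Big|\le C2^{-ksL},
\]
where $T_{\bl}=D^m\vphi(z)[x_{l_1},\dots,x_{l_m}]$ satisfies $|T_{\bl}|\le C2^{-s|\bl|}$.

The derivative is symmetric, so we may put the highest level last. After rescaling the blocks, Lemma~\ref{lem:adaptive} with $q=2^L$ provides an estimate $\hat T_{\bl}$ with
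\[
\|\hat T_{\bl}-T_{\bl}\|_2\le C2^{-s|\bl|}\theta_{\bl}.
\]
Set
\begin{equation}\label{eq:Y}
Y_L=\vphi(z)+\sum_{m=1}^{k-1}\frac1{m!}\sum_{\bl:\ \theta_{\bl}\le1}\hat T_{\bl}.
\end{equation}
There are $O(L^3)$ tuples, each costing $O(2^L)$. Whether it is estimated or dropped, a tuple adds at most $C2^{-s|\bl|}\min(1,\theta_{\bl})$ to the error. Lemma~\ref{lem:four} with $a=s$ completes this case.

\emph{Problem (II).} By \eqref{eq:tame}, we may use Lemma~\ref{lem:fixed}(a) instead. Then $\hat T_{\bl}=D^m\vphi(z)[\xi^1,\dots,\xi^m]$, where each $\xi^j$ has at most $2^L$ non-zero entries on average.

It remains to compute such derivatives with the solver. For $j\le k-1$ and finitely supported $u^1,\dots,u^j$,
\begin{multline}\label{eq:diff}
\tau^{-j}\sum_{\bm\alpha\in\{0,1\}^j}(-1)^{j-|\bm\alpha|}\vphi\Big(z+\tau\sum_i\alpha_iu^i\Big)\\
=\int_{[0,1]^j}D^j\vphi\Big(z+\tau\sum_it_iu^i\Big)[u^1,\dots,u^j]\,dt .
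\end{multline}
Choose $\tau=2^{-8sL}(1+\sum_i\|u^i\|)^{-j-1}$. Since $D^j\vphi$ is Lipschitz on balls, \eqref{eq:diff} is within $M(\|z\|+1)2^{-8sL}$ of $D^j\vphi(z)[u^1,\dots,u^j]$. Each tuple thus needs a bounded number of solver calls, each of expected cost $O(2^L)$, and the error bound is preserved.

\emph{Problem (III).} We may assume $k\le8$. The standard bound for Gaussian maxima gives
\[
\big\|\,|X_l|_\infty\big\|_p\le C\sqrt{p(l+1)}\,2^{-sl}.
\]
So $\|X\|$ has Gaussian tails, $M(\|X\|+1)$ has all moments, and $\|X-X_{\le L}\|$ has $L^p$ norm at most $C_p\sqrt L\,2^{-sL}$. Sample $z=X_{\le L}$. If $k=1$, then $Y_L=\vphi(z)$ suffices.

Let $k\ge2$ and $h=\sum_{L<l\le8L}X_l$. Then $\|\vphi(X)-\vphi(z+h)\|_2\le C\sqrt L\,2^{-8sL}$. The Gaussian Poincar\'e inequality, together with \eqref{eq:tame} and \eqref{eq:dual}, gives
\[
\E\var\big(\vphi(z+h)\mid z\big)\le\sum_{L<l\le8L}2^{-2sl}\,\E\sum_i\big(\partial_{l,i}\vphi(z+h)\big)^2\le C2^{-(2s+1)L}.
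\]
It is therefore enough to approximate $\E[\vphi(z+h)\mid z]$.

In its Taylor expansion the odd terms vanish. Wick's formula for the even terms gives
\[
\E[\vphi(z+h)\mid z]=\vphi(z)+\sum_{1\le m\le(k-1)/2}\frac1{2^mm!}\sum_{\bl\in\{L+1,\dots,8L\}^m}U_{\bl}+\mathcal R,
\]
where $\|\mathcal R\|_2\le CL^{k/2}2^{-ksL}$ and
\[
U_{\bl}=2^{-2s|\bl|}\sum_{i_1,\dots,i_m}\partial^2_{l_1,i_1}\cdots\partial^2_{l_m,i_m}\vphi(z).
\]
Apply Lemma~\ref{lem:fixed}(b), conditionally on $z$, to $D^{2m}\vphi(z)/M(\|z\|)$ with $q=2^L$ and all $x^j_i=1$. It shows that $|U_{\bl}|\le M(\|z\|)2^{-2s|\bl|}$. It also shows that
\[
\hat U_{\bl}=2^{-2s|\bl|}D^{2m}\vphi(z)[\zeta^1,\zeta^1,\dots,\zeta^m,\zeta^m]
\]
satisfies $\|\hat U_{\bl}-U_{\bl}\|_2\le C2^{-2s|\bl|}\theta_{\bl}$. Define $Y_L$ as in \eqref{eq:Y}, keeping the $\hat U_{\bl}$ with $\theta_{\bl}\le1$, with weights $1/(2^mm!)$, and evaluating them by \eqref{eq:diff}. Again $m\le3$, and Lemma~\ref{lem:four} with $a=2s$ completes the proof.
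\end{proof}

\subsection{Unbiasedness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the upper bound in (c)]
Put $Y_0=0$, and compute $Y_L$ and $Y_{L-1}$ from the same copy of $X$. By Proposition~\ref{prop:rate}, $\|Y_L-Y_{L-1}\|_2\le CL^42^{-rL}$.

If $\rho>1/2$, then $r>1/2$. Draw $N\ge1$ independently with $\P(N=L)=p_L\propto2^{-(r+1/2)L}$. Following \cite{RG}, set
\[
Z=\frac{Y_N-Y_{N-1}}{p_N}.
\]
Then
\[
\E Z^2\le C\sum_LL^82^{-(r-1/2)L}<\infty,\qquad \E[\text{cost}]\le C\sum_LL^32^{-(r-1/2)L}<\infty .
\]
By absolute convergence, $\E Z=\sum_L\E[Y_L-Y_{L-1}]=\lim_L\E Y_L=\E[\vphi(X)]$.

If $\rho\le1/2$, then $r=\rho$. For each $L\le K$, average $\lceil2^{2\rho(K-L)}\rceil$ independent copies of $Y_L-Y_{L-1}$, independently across levels, and add the averages. The mean square error is at most $CK^92^{-2\rho K}$. Since $2\rho\le1$, the expected cost is at most $CK^42^K$. Choosing $K$ to make the RMSE at most $\epsilon$ gives cost $\epsilon^{-1/\rho+o(1)}$.
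\end{proof}

\subsection{Optimality}

A \emph{reading algorithm} adaptively reads coordinates of an unknown sign vector, using an independent random seed, and returns a real number $Z$. Let $Q$ be the number of distinct coordinates it reads. For two laws of $Z$, write $H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
(\E_1Z-\E_0Z)^2\le2H^2\,(\E_0Z^2+\E_1Z^2).
\end{equation}
Recall that $H^2$ is at most the relative entropy and at most twice the total variation distance.

Let $n=2^l$ with $l$ large. We use two laws on $\{-1,1\}^n$ that are hard to tell from the uniform law.

\emph{The Forrelation law.} Let $U$ be an orthogonal Hadamard matrix of order $n/2$, and put
\[
\Xi=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix}.
\]
This matrix is symmetric and orthogonal. Its diagonal vanishes and its entries are at most $b=\sqrt{2/n}$ in absolute value. The Forrelation law is the law of $\operatorname{sign}G$ for $G\sim\mathcal N(0,I+\Xi)$.

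\emph{The code law.} A uniformly chosen subspace of $\mathbb F_2^n$ of dimension $n/2$ contains a given non-zero vector with probability at most $2^{-n/2}$, and so does its dual. At most $2^{0.47n}$ vectors have weight at most $n/10$. Hence there is such a subspace $\mathcal C$ for which both $\mathcal C$ and its dual have minimum distance greater than $n/10$. We identify $\mathcal C$ with a subset of $\{-1,1\}^n$. The code law is the uniform law on $\mathcal C$.

\begin{lemma}\label{lem:hard}
Run a reading algorithm on a uniform input, with law $\P_0$, and on an input of law $\nu_l$. The laws of its output satisfy
\begin{equation}\label{eq:H}
H^2\le C\big(\sqrt l\,2^{-\beta l}\,\E_0Q+2^{-3l}\big)
\end{equation}
in both of the following cases: (a) $\nu_l$ is the Forrelation law and $\beta=1/2$; (b) $\nu_l$ is the code law and $\beta=1$.
\end{lemma}

\begin{proof}
(a) Write the input as $\operatorname{sign}G$, where $G$ has covariance $I$ under $\P_0$ and $I+\Xi$ under $\P_1$. Let $i_1,i_2,\dots$ be the distinct coordinates read. The transcript consists of the seed and the Gaussian values $G_{i_1},G_{i_2},\dots$. Put
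\[
q=\lfloor\sqrt{n/\log n}\rfloor,\qquad\lambda^2=8b^2q\log n,\qquad W_t=\sum_{u\le t}G_{i_u}\Xi e_{i_u}.
\]
For large $n$ we have $qb\le1/2$ and $\lambda^2\le1/2$. Let $\sigma$ be the minimum of $Q$, of $q$, and of the first $t$ with $|W_t|_\infty>\lambda$.

Under $\P_0$, each coordinate of $W_t$ is a martingale whose increments are conditionally Gaussian with variance at most $b^2$. The exponential maximal inequality and a union bound give
\begin{equation}\label{eq:bad}
\P_0(\sigma<Q)\le\frac{\E_0Q}q+2n\,e^{-\lambda^2/(2qb^2)}=\frac{\E_0Q}q+2n^{-3}.
\end{equation}

Fix $t<\sigma$. Let $J=\{i_1,\dots,i_t\}$, let $\Xi_J$ be the corresponding principal submatrix, and let $w=(\Xi_{i,i_{t+1}})_{i\in J}$. The operator norm of $\Xi_J$ is at most $tb\le1/2$, and the Euclidean norm of $w$ is at most $b\sqrt t$. The indices are functions of the seed and of earlier values. So, under $\P_1$ and given the transcript so far, the next value has law $\mathcal N(\mu,1-v)$, where
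\begin{align*}
v&=w^\top(I+\Xi_J)^{-1}w\le2b^2q\le\lambda^2,\\
\mu&=w^\top(I+\Xi_J)^{-1}G_J=w^\top G_J-w^\top(I+\Xi_J)^{-1}\Xi_JG_J .
\end{align*}
Here $w^\top G_J$ is a coordinate of $W_t$, and $\Xi_JG_J$ is the restriction of $W_t$ to $J$. Thus $|\mu|\le\lambda+2bt\lambda\le2\lambda$.

The relative entropy of $\mathcal N(0,1)$ with respect to $\mathcal N(\mu,1-v)$ is at most $\mu^2+v\le5\lambda^2$. By the chain rule, the Hellinger distance $H_\sigma$ between the transcripts stopped at $\sigma$ satisfies $H_\sigma^2\le5\lambda^2\,\E_0Q$.

The stopped transcript determines whether $\sigma<Q$, and it determines the output when $\sigma=Q$. Consequently $\P_1(\sigma<Q)\le2\P_0(\sigma<Q)+2H_\sigma^2$, and
\[
H^2\le H_\sigma^2+\P_0(\sigma<Q)+\P_1(\sigma<Q)\le3H_\sigma^2+3\P_0(\sigma<Q).
\]
Both $\lambda^2$ and $1/q$ are $O(\sqrt{\log n/n})$, so \eqref{eq:bad} gives \eqref{eq:H}.

(b) By the bound on the dual distance, any $\lfloor n/10\rfloor$ coordinates are independent and uniform under $\nu_l$. The two runs can therefore be coupled to agree unless $Q>n/10$. Hence $H^2\le2\P_0(Q>n/10)\le20\,\E_0Q/n$.
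\end{proof}

The next lemma places one such testing problem at every level. An unbiased algorithm has to pay for all of them under a single input law, which settles the critical case.

\begin{lemma}\label{lem:lower}
Let $\nu_l$ and $\beta$ be as in either case of Lemma~\ref{lem:hard}, and let $0<a\le\beta/2$. For $l\ge l_0$, let $g_l:\{-1,1\}^{2^l}\to[-1,1]$ have a mean under $\nu_l$ that exceeds its uniform mean by at least $1/2$. Put
\[
F(y)=\sum_{l\ge l_0}2^{-al}g_l(y_l),\qquad y\in\{-1,1\}^\Lambda .
\]
Then no reading algorithm satisfies $\E_yZ=F(y)$ and $\E_y[Z^2+Q]<\infty$ for every $y$. Moreover, for small $\epsilon$, an algorithm with RMSE at most $\epsilon$ for every $y$ has
\[
\sup_y\E_yQ\ge c\,\epsilon^{-\beta/a}\,|\log\epsilon|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Suppose that an algorithm as in the first assertion exists. Let $y^{(j)}\to y$ in the product topology. For almost every seed, the run on $y$ reads finitely many coordinates, so it agrees with the run on $y^{(j)}$ for large $j$. By Fatou's lemma, $y\mapsto\E_y[Z^2+Q]$ is lower semicontinuous. By Baire's theorem, it is bounded by some $V<\infty$ on a cylinder obtained by fixing finitely many levels.

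Let $\P_0$ be the uniform law on this cylinder. For large $l$, compare it with the law in which $y_l$ is drawn from $\nu_l$ instead. Treat the other levels as part of the seed, and let $Q_l$ count the reads at level $l$. The two means of $Z$ differ by at least $2^{-al}/2$. Hence \eqref{eq:hell} and \eqref{eq:H} give
\[
2^{-2al}\le CV\big(\sqrt l\,2^{-\beta l}\,\E_0Q_l+2^{-3l}\big).
\]
Since $2a\le\beta\le1$, we obtain $\E_0Q_l\ge c/(V\sqrt l)$ for all large $l$. This contradicts $\sum_l\E_0Q_l\le V$.

For the second assertion, take the largest $l$ with $\delta=2^{-al}\ge8\epsilon$. Fix all the other levels and subtract their contribution from $Z$. Under either law of $y_l$ we have $\|Z\|_2\le2\delta$, and the two means differ by at least $\delta/2-2\epsilon\ge\delta/4$. So $H^2\ge1/256$ by \eqref{eq:hell}. Now \eqref{eq:H} gives $\E_0Q\ge c\,2^{\beta l}/\sqrt l$, as required.
\end{proof}

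\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of the lower bound in (c)]
In each case we construct instances indexed by $y\in\{-1,1\}^\Lambda$ such that $\E[\vphi(X)]=F(y)$, with $F$ as in Lemma~\ref{lem:lower} and $a/\beta=\rho$. Any algorithm run on these instances will be a reading algorithm with $Q$ at most its cost, so the lemma gives both conclusions. The functionals below satisfy the bounds defining $\mathcal T_k$ with a polynomial in place of $M$, uniformly in $y$. A fixed positive multiple of each therefore lies in $\mathcal T_k$, and this factor affects only constants.

In problems (I) and (II), we take the deterministic input $X_l=2^{-sl}y_l$ and a functional that does not depend on $y$. Reading a coefficient of any copy of $X$ then reads one coordinate of $y$.

\emph{Problems (I) and (II), $k\ge4$.} Let
\[
g_l(u)=2^{-l}u^\top\Xi u,\qquad\vphi(v)=\sum_{l\ge l_0}g_l(v_l).
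\]
Since $|2^{-l}u^\top\Xi u'|\le|u|_2|u'|_2$, this is a continuous quadratic form with the required bounds, and $|g_l|\le1$ on sign vectors. The uniform mean of $g_l$ is zero. Its mean under the Forrelation law is
\[
2^{-l}\sum_{i,i'}\Xi_{ii'}\,\frac2\pi\arcsin\Xi_{ii'}\ge\frac2\pi\,2^{-l}\sum_{i,i'}\Xi_{ii'}^2=\frac2\pi>\frac12 .
\]
Thus $a=2s$ and $\beta=1/2$, so $a/\beta=4s$.

\emph{Problem (III), $k\ge8$.} With the same $g_l$, hide $y$ in the functional:
\[
\vphi_y(v)=\sum_{l\ge l_0}g_l(y_lv_l^2).
\]
This quartic polynomial has the required bounds because $|uu'|_2\le|u|_2|u'|_\infty$. Its value at $v$ depends on $y$ only through the coordinates in $\supp v$. The diagonal of $\Xi$ vanishes and the coefficients of $X$ are independent, so $\E[\vphi_y(X)]=\sum_l2^{-4sl}g_l(y_l)$. Thus $a=4s$ and $a/\beta=8s$.

\emph{Problems (I) and (II), $k<4$.} Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0.04]$ and $0$ on $[0.09,\infty)$. Put
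\[
f_l(u)=\sum_{c\in\mathcal C}\chi(|u-c|_2^2),\qquad\vphi(v)=\sum_{l\ge l_0}2^{-ksl}f_l(2^{sl}v_l).
\]
Distinct codewords are more than $0.63$ apart in $|\cdot|_2$, so the bumps have disjoint supports. Hence $0\le f_l\le1$, and each derivative of $f_l$ is bounded with respect to $|\cdot|_2$, uniformly in $l$. The series for $\vphi$ and for its first $k-1$ derivatives converge uniformly, and the derivatives satisfy a bound of the form \eqref{eq:tame}. Also
\[
\|D^{k-1}\vphi(v)-D^{k-1}\vphi(v')\|\le C\sum_l|v_l-v'_l|_\infty=C\|v-v'\| .
\]
We have $f_l=1$ on $\mathcal C$. A uniform sign vector lies within distance $0.6$ of $\mathcal C$ with probability at most $2^{n/2}2^{0.47n}2^{-n}=2^{-0.03n}$. So the lemma applies to $g_l=f_l$ and the code law, with $a=ks$ and $\beta=1$.

\emph{Problem (III), $k<8$.} Choose a smooth $\omega:\R\to[0,1]$, equal to $1$ outside a compact set, with $\omega(0)=0$ and $\int(1-\omega)^2\,d\mathcal N(0,1)\le0.004$. Put
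\[
\vphi_y(v)=\sum_{l\ge l_0}2^{-ksl}f_l\big(y_l\,\omega(2^{sl}v_l)\big).
\]
The required bounds follow as in the previous case, using the chain rule and $|uu'|_2\le|u|_2|u'|_\infty$. Since $\omega(0)=0$, an evaluation again reads $y$ only on $\supp v$.

Here $\E[\vphi_y(X)]=\sum_l2^{-ksl}g_l(y_l)$, where $g_l(u)=\E f_l(u\,\omega(G))$ and $G$ is standard Gaussian. For a sign vector $u$, Markov's inequality gives $|u\,\omega(G)-u|_2\le0.2$ with probability at least $0.9$. So $g_l\ge0.9$ on $\mathcal C$, while $g_l\le0.1$ at distance more than $0.6$ from $\mathcal C$. The lemma applies with $a=ks$ and $\beta=1$.
\end{proof}

\begin{remark}
For the quadratic form above, the non-zero mixed differences with respect to single coefficients are its monomials. At level $l$ their absolute values add up to a constant times $2^{(1/2-2s)l}$. For $1/8<s\le1/4$, the multi-index series is therefore not absolutely convergent, although an unbiased estimator with finite variance and cost exists. Bounding the increments one at a time cannot reveal the threshold.
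\end{remark}

\section{Applications}\label{sec:app}

We check the hypotheses for rough analogues of the two examples in \cite{CDHJ}. Only the upper bounds are used. The lower bounds concern whole classes of functionals, and a particular equation may be easier.

\subsection{A partial differential equation with random coefficients}

Let $u\in H^1_0((0,1)^d)$ solve $-\nabla\cdot((1+e^w)\nabla u)=1$, and let the quantity of interest be the integral of $u$ against a fixed mollifier. Suppose that $w$ has an arbitrary law supported on a ball of $C^t$, with $0<t\le1$, and is accessible through point values.

Consider the multilinear interpolants of $w$ on the meshes of width $2^{-j}$. The difference between two consecutive ones is a combination of at most $2^{(j+1)d}$ hat functions. Its coefficients are $O(2^{-jt})$, and each is determined by at most $2^d+1$ point values. Store them at level $l=(j+1)d$, fill the unused positions with zeros, and rescale by a constant. This gives $|X_l|_\infty\le2^{-sl}$ with $s=t/d$, and the map from coefficients to fields is bounded from $E$ to $L^\infty$.

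The solution depends smoothly on the diffusion coefficient in $L^\infty$, and each of its derivatives is bounded on the set of coefficients that are at least $1$. By the chain rule, $\vphi\in\mathcal F_4$ for a suitable $A$. Theorem~\ref{thm:main} therefore gives an unbiased estimator with finite variance, using a finite expected number of point values of $w$, whenever $t>d/8$. The truncation error bound alone would require $t>d/2$.

\subsection{Inference for a partially observed signal}

On $[0,T]\times[0,1]$, consider
\[
\partial_tu=\partial_x^2u+f(u,w),
\]
with Dirichlet boundary conditions and a bounded initial condition. Let $f$ be smooth and bounded, with bounded derivatives. Let $w=\sum X_{l,i}\psi_{l,i}$, where the $\psi_{l,i}$ are the Haar functions of unit height for successive bisections of the domain. Finitely many point values of $u$ are observed with Gaussian noise, giving a likelihood $\mathcal L(u)$. The smoothing expectation of $\Phi(u)=\int_0^1u(T,x)\,dx$ is
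\[
\frac{\E[\Phi(u)\mathcal L(u)]}{\E[\mathcal L(u)]}.
\]

Let $\mathcal G$ denote space-time integration against the heat kernel. In one space dimension this kernel is square integrable, so $\|\mathcal GF\|_{L^\infty}\le C\|F\|_{L^2}$. By the implicit function theorem, $u$ is a smooth function of $w\in L^\infty$. Its derivative $u^{(j)}$ in the directions $w^1,\dots,w^j$ solves
\[
u^{(j)}=\mathcal G\big(\partial_uf\,u^{(j)}+F\big).
\]
Here $F$ is a sum of products of bounded factors, directions and lower derivatives of $u$, and each direction occurs exactly once in each product. Induction and Gronwall's inequality give
\[
\|u^{(j)}\|_{L^\infty}\le C\|F\|_{L^2}\le C_j\|w^1\|_{L^2}\prod_{i\ge2}\|w^i\|_{L^\infty}.
\]
Both $\Phi\mathcal L$ and $\mathcal L$ are thus tame of every order.

In the solver cost model, the numerator and the denominator have unbiased estimators with finite variance and finite expected cost when $s>1/8$. For Gaussian coefficients, $s>1/16$ suffices. The ratio of the sample means then obeys a central limit theorem at the usual Monte Carlo rate. In particular, this covers inputs with the order $s=1/6$ discussed in the introduction.

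\section{Summary}\label{sec:sum}

We have found exactly when discretization bias can be removed, with finite variance and finite expected cost, for functionals of prescribed smoothness of a locally refinable random field. Randomizing individual refinements gains a factor of four in order over randomizing levels, and no algorithm gains more in the range where this order determines the cost.

The results are stated in an oracle model with exact real arithmetic, and no numerical experiments are reported. An implementation would need a solver whose work follows the number of active coefficients, and would preferably replace the small steps in \eqref{eq:diff} by algorithmic differentiation. The exact logarithmic factors at and below the thresholds remain open.

\begin{thebibliography}{99}
\bibitem{AA} S.~Aaronson and A.~Ambainis, \emph{Forrelation: a problem that optimally separates quantum from classical computing}, SIAM J. Comput. 47 (2018); arXiv:1411.5729.
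\bibitem{AABCD} S.~Aaronson, A.~Ambainis, A.~Bogdanov, T.~M.~Cheung and K.~Dinesh, \emph{On quantum versus classical query complexity}, ECCC Report TR21-115, 2021.
\bibitem{AB} A.~Alfonsi and V.~Bally, \emph{A generic construction for high order approximation schemes of semigroups using random grids}, Numer. Math. 148 (2021); arXiv:1905.08548.
\bibitem{Bak} N.~S.~Bakhvalov, \emph{On the approximate calculation of multiple integrals} (1959); English translation, J. Complexity 31 (2015).
\bibitem{BCG} J.~Blanchet, N.~Chen and P.~W.~Glynn, \emph{Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions}, Proc. Winter Simulation Conference, 2015.
\bibitem{BGGS} S.~Bravyi, D.~Gosset, D.~Grier and L.~Schaeffer, \emph{Classical algorithms for Forrelation}, arXiv:2102.06963.
\bibitem{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach and K.~Ritter, \emph{Infinite-dimensional quadrature and approximation of distributions}, Found. Comput. Math. 9 (2009).
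\bibitem{CDHJ} D.~Crisan, P.~Del Moral, J.~Houssineau and A.~Jasra, \emph{Unbiased multi-index Monte Carlo}, arXiv:1702.03057.
\bibitem{Gil} M.~B.~Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res. 56 (2008).
\bibitem{HHP} A.-L.~Haji-Ali, H.~Hoel and A.~Petersson, \emph{The multi-index Monte Carlo method for semilinear stochastic partial differential equations}, arXiv:2502.00393.
\bibitem{HNT} A.-L.~Haji-Ali, F.~Nobile and R.~Tempone, \emph{Multi-index Monte Carlo: when sparsity meets sampling}, Numer. Math. 132 (2016).
\bibitem{Hei} S.~Heinrich, \emph{Multilevel Monte Carlo methods}, Lecture Notes in Comput. Sci. 2179, Springer, 2001.
\bibitem{KSWW} F.~Y.~Kuo, I.~H.~Sloan, G.~W.~Wasilkowski and H.~Wo\'zniakowski, \emph{Liberating the dimension}, J. Complexity 26 (2010).
\bibitem{McL} D.~McLeish, \emph{A general method for debiasing a Monte Carlo estimator}, Monte Carlo Methods Appl. 17 (2011).
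\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{RG} C.-H.~Rhee and P.~W.~Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res. 63 (2015).
\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart, \emph{Higher order influence functions and minimax estimation of nonlinear functionals}, IMS Collections 2 (2008).
\end{thebibliography}

\end{document}
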